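\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\title{Horizon-independent bounds on extremals and random restarts\\
for Lindblad control problems with noise along the controls}
\author{Claude}
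\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of Pontryagin extremals of a Lindblad control problem may be
expected to grow with the time horizon and the size of the system. In this
work, uniform bounds are proved when every control Hamiltonian is a linear
combination of the identity and the jump operators. This span condition holds,
for instance, if the control amplitudes carry white noise of intensity $\nu>0$.
For an $\alpha$-strongly convex, possibly nonsmooth, control cost and a
fidelity or tracking objective, at most $O(r^{-d})$ extremals have mutual
$L^2$ distances $\geq r$ as $r\to0$, where $d=O(1+(\alpha\nu)^{-2})$. The
constants are independent of the horizon, the Hilbert-space dimension, the
number of controls, and the drift Hamiltonian. An example with many controls
shows that the order of $d$ is optimal. The proof provides a randomized
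initialization of the sequential quadratic Hamiltonian method, of which
$O(\epsilon^{-d/2})$ independent runs reach the global minimum within
$\epsilon$ with any fixed probability below one. A weaker bound, uniform in
the same sense, is obtained for nonconvex costs with a quadratic lower bound on
compact control sets. Conversely, if the span condition fails and $\alpha$ is
small, an ancilla and a time-dependent drift can produce arbitrarily many
uniformly separated local minimizers as the horizon grows.
\end{abstract}

\section{Introduction}

Markovian open quantum systems are modelled by the Lindblad equation
\citep{Gorini,Lindblad}. Steering such a system by coherent fields leads to a
nonconvex optimization problem over a function space. \citet{ChenBorzi} solve
its Pontryagin optimality system by the sequential quadratic Hamiltonian (SQH)
method of \citet{Breitenbach}, combined with structure-preserving propagators.
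They prove that the objective decreases monotonically, with a constant
$C_{\mathrm{SQH}}$ whose estimate grows with the horizon $T$, and they start
their computations from a random control.

This leaves open what a random start can achieve. How many essentially
different extremals are there, and how many starts are needed to find the best
one? A longer horizon offers more independent control parameters, so both
numbers might grow exponentially with $T$. Dissipation does not obviously
prevent this growth, since a large system may retain information about the
control indefinitely.

The theory of quantum control landscapes establishes the absence of traps under
controllability and regularity assumptions and without a control cost
\citep{Rabitz}, or when all quantum channels are available \citep{Wu}. For
Lindblad dynamics with coherent controls, the complexity of finding first- and
second-order stationary points is analysed by \citet{He}. Global solutions for
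finitely parametrized pulses can be computed by polynomial optimization
\citep{Bondar}, at a cost that depends on the number of parameters. The closest
earlier method is the path integral approach of \citet{Villanueva}. It
represents a dissipator generated by the control Hamiltonians as white noise in
the controls, updates the controls by importance sampling, and includes a
heuristic annealing variant. The noise is observed numerically to help in
avoiding local minima. To the best of our knowledge, neither a bound on the
extremals nor a guarantee of global optimality has been published that is
uniform in the horizon and the dimension.

In the present work, both are established under the condition
\begin{equation}\label{eq:span-intro}
H_j\in\operatorname{span}_{\mathbb C}\{I,L_1,\ldots,L_K\}
\quad\text{for every control Hamiltonian }H_j,
\end{equation}
where $L_1,\ldots,L_K$ are the jump operators. No spectral gap,
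controllability, or smallness assumption is made. For an $\alpha$-strongly
convex control cost, the exponents are governed by one number
$A=M/(\alpha\nu)$. Here $\nu$ measures the noise along the controls, and $M$
depends only on the terminal cost. An iteration with geometrically decreasing
white noise approaches \emph{every} extremal with a probability bounded below
in terms of $A$ and the number of steps (Theorem~\ref{thm:main}). This yields
a uniform bound on the number of restarts needed for global optimization. It
also shows that the set of extremals has box dimension at most $2+6A^2$
(Theorem~\ref{thm:count}). For large $A$, there is a problem with many controls
whose optimal controls include a torus of dimension $\lfloor A^2/400\rfloor$
(Theorem~\ref{thm:sharp}). Finally, if ancillas and time-dependent drifts are
allowed, \eqref{eq:span-intro} is necessary as well as sufficient for the
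number of separated local minimizers to be uniformly bounded at every $\alpha$
(Corollary~\ref{cor:iff}).

Several ingredients have antecedents. The stochastic representation of the
dynamics is a partial version of the one used by \citet{Villanueva}. Bounding
the first derivative of a state through a classical mixture is the classical
simulation method of quantum metrology \citep{DKG}; here all derivatives are
bounded at once by a Wiener chaos expansion. The use of Gaussian observations
to localize the gradient of a high-dimensional functional is in the spirit of
\citet{Eldan}. Finite-dimensionality of compact invariant sets of smooth maps
with compact derivative goes back to \citet{MalletParet}. Condition
\eqref{eq:span-intro} occurs in \citet{Gardner}, where its failure
characterizes the weak noise signals that can be separated from a given
background. Our converse adapts their measure-and-reset construction to a
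coherent signal.

The paper is structured as follows. Section~\ref{sec:problem} states the
control problem and the assumptions. Section~\ref{sec:noise} analyses the
optimality system under white-noise controls. The randomized initialization and
the bound on the extremals are developed in Section~\ref{sec:algorithm}.
Sections~\ref{sec:sharp} and~\ref{sec:converse} prove sharpness and necessity,
and the last section contains conclusions.

\section{Optimal control problem and Pontryagin extremals}\label{sec:problem}

Let $\mathbb H_m$ be the space of Hermitian $m\times m$ matrices with the inner
product $\langle X,Y\rangle=\Tr(XY)$, and let $\mathcal S_m$ be the set of
density matrices. The Frobenius, trace, and spectral norms are denoted by
$\|\cdot\|_F$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The difference between
the largest and smallest eigenvalues of $E\in\mathbb H_m$ is denoted by
$\spr(E)$. With $n_c$ controls, the control space is
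\[
\cX=L^2(0,T;\R^{n_c})=L^2(\mathsf I),\qquad
\mathsf I=(0,T)\times\{1,\ldots,n_c\},
\]
with inner product $(\cdot,\cdot)$. The symbol $\|\cdot\|$ always denotes an
$L^2$ norm, based on $\|\cdot\|_F$ for matrix-valued functions.

For $u\in\cX$, the state $\rho_u$ solves $\dot\rho=\cL_u(t)\rho$ with
$\rho(0)=\rho_0\in\mathcal S_m$, where
\begin{equation}\label{eq:generator}
\cL_u(t)\rho=-\ii[H_0(t),\rho]+\sum_{k=1}^K\gamma_k\cD[L_k]\rho
+\sum_{j=1}^{n_c}u_j(t)\cB_j\rho .
\end{equation}
Here $H_0\in L^\infty(0,T;\mathbb H_m)$, $H_j\in\mathbb H_m$, $\gamma_k>0$, and
\[
\cB_j\rho=-\ii[H_j,\rho],\qquad
\cD[L]\rho=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\}.
\]
The corresponding propagator $\Lambda_u(t,s)$, $s\leq t$, is a quantum channel
and hence a contraction in the trace norm. We minimize
\begin{equation}\label{eq:cost}
J(u)=F(u)+\int_0^T\ell(u(t))\,dt,\qquad F(u)=\Theta(\rho_u(T)),
\end{equation}
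over the admissible controls, that is, all $u\in\cX$ with values in a set
$U\subset\R^{n_c}$. The following assumptions are used.

\begin{itemize}
\item[(A1)] The set $U$ is nonempty, closed, and convex. The function
$\ell:U\to\R$ is lower semicontinuous, and $\ell-\frac\alpha2|\cdot|^2$ is
convex for some $\alpha>0$.
\item[(A2)] The function $\Theta:\mathbb H_m\to\R$ is differentiable, and
$\nabla\Theta$ is $L_\Theta$-Lipschitz in the Frobenius norm. There is $b>0$
such that $\spr(\nabla\Theta(\rho))\leq b$ for all $\rho\in\mathcal S_m$.
\item[(S)] There are $c_{jk}\in\mathbb C$ such that
$H_j=c_{j0}I+\sum_{k=1}^Kc_{jk}\sqrt{\gamma_k}L_k$ for $j=1,\ldots,n_c$. The
number $\nu>0$ satisfies $\nu\|c\|_\infty^2\leq1$, where
$c=(c_{jk})_{j,k\geq1}$.
\end{itemize}
We set
\begin{equation}\label{eq:constants}
M=2b+6L_\Theta,\qquad A=\frac{M}{\alpha\nu}.
\end{equation}

Assumption (A1) covers box constraints and combined $L^2$ and $L^1$ costs. For
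the fidelity objective $\Theta(\rho)=-\Tr(Q\rho)$ with $0\preceq Q\preceq I$,
one may take $M=2$. For the tracking objective
$\Theta(\rho)=\frac12\|\rho-\rho_T\|_F^2$ with $\rho_T\in\mathcal S_m$, one may
take $M=10$. Condition (S) is the quantitative form of \eqref{eq:span-intro}.
It holds whenever the dissipator contains $\nu\sum_j\cD[H_j]$, which describes
independent white noise in the control amplitudes. The other dissipation
channels are then arbitrary.

The adjoint variable and the switching function of a control $u$ are
\[
q_u(t)=\Lambda_u(T,t)^*\nabla\Theta(\rho_u(T)),\qquad
\zeta_u(t,j)=\langle q_u(t),\cB_j\rho_u(t)\rangle .
\]
Under (A1), the pointwise minimizer
\[
\Pi(z)=\argmin_{v\in U}\{\ell(v)+z\cdot v\},\qquad z\in\R^{n_c},
\]
is unique and $1/\alpha$-Lipschitz in $z$. A control $u^*$ is called an
\emph{extremal} if $u^*=\Pi(\zeta_{u^*})$ almost everywhere. This is the
Pontryagin condition of \citet{ChenBorzi}.

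The derivatives of the terminal state are described by Volterra kernels. For
$x_i=(t_i,j_i)\in\mathsf I$ with $t_1<\dots<t_n$, let
\[
V_n^u(x_1,\ldots,x_n)=\Lambda_u(T,t_n)\cB_{j_n}\Lambda_u(t_n,t_{n-1})\cdots
\cB_{j_1}\Lambda_u(t_1,0)\rho_0,
\]
and extend $V_n^u$ symmetrically to $\mathsf I^n$. Contractivity gives
\begin{equation}\label{eq:crude}
\int_{\mathsf I^n}\|V_n^u(x)\|_1^2\,dx\leq(4hT)^n,\qquad
h=\sum_{j=1}^{n_c}\|H_j\|_\infty^2 .
\end{equation}
Thus the Dyson series
\[
\rho_{u+v}(T)=\rho_u(T)+\sum_{n\geq1}\frac1{n!}\int_{\mathsf I^n}
V_n^u(x)\,v(x_1)\cdots v(x_n)\,dx
\]
converges uniformly for bounded $v$, and $V_n^u$ is the kernel of the $n$th
derivative of $u\mapsto\rho_u(T)$. In particular,
$\nabla F(u)=\zeta_u=\langle\nabla\Theta(\rho_u(T)),V_1^u\rangle$.

Each term of the series is weakly sequentially continuous in $v$, and hence so
is $F$. Under (A1) and (A2), a global minimizer therefore exists by the direct
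method. Every local minimizer $u$ in $\cX$ of finite cost is an extremal.
Indeed, comparing $u$ with $u+s(v-u)$ as $s\downarrow0$ and using convexity
shows that $u$ minimizes $v\mapsto\int_0^T\ell(v)\,dt+(\zeta_u,v)$.

\section{White-noise propagation of the optimality system}\label{sec:noise}

Throughout this section, (A2) and (S) are assumed. Let $W$ be a standard
Brownian motion in $\R^{n_c}$, and let $\sigma>0$. We denote by
$\Lambda_{u,\sigma}(t,s)$ the propagator of the linear It\^o equation
\begin{equation}\label{eq:ito}
d\rho=\cL_u(t)\rho\,dt+\sigma\sum_{j=1}^{n_c}\cB_j\rho\,dW_j .
\end{equation}
For each path of $W$, define
\begin{equation}\label{eq:noisy}
\begin{gathered}
\rho_{u,\sigma}(t)=\Lambda_{u,\sigma}(t,0)\rho_0,\qquad
q_{u,\sigma}(t)=\Lambda_{u,\sigma}(T,t)^*\nabla\Theta(\rho_{u,\sigma}(T)),\\
\zeta_{u,\sigma}(t,j)=\langle q_{u,\sigma}(t),\cB_j\rho_{u,\sigma}(t)\rangle .
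\end{gathered}
\end{equation}
In Stratonovich form, \eqref{eq:ito} corresponds to adding $\sigma\dot W$ to the
control and subtracting $\frac{\sigma^2}2\sum_j\cB_j^2$ from the generator.
Thus a part of the noise already present in the model is sampled, and the mean
state is unchanged. The first lemma shows that the subtraction leaves a
physical equation.

\begin{lemma}\label{lem:split}
For $\sigma^2\leq\nu$, the operator
$\cL_u(t)-\frac{\sigma^2}2\sum_j\cB_j^2$ is a Lindblad generator.
\end{lemma}

\begin{proof}
We have $\frac12\cB_j^2=\cD[H_j]$. Adding a multiple of $I$ to a jump operator
changes its dissipator by a Hamiltonian term only, so $H_j$ may be replaced by
$H_j-c_{j0}I$. Let $S=(I-\sigma^2c^\dagger c)^{1/2}$. Since
$S^\dagger S+\sigma^2c^\dagger c=I$, expanding the dissipators gives
\[
\sum_k\gamma_k\cD[L_k]-\sigma^2\sum_j\cD[H_j-c_{j0}I]
=\sum_{l=1}^K\cD\Big[\sum_kS_{lk}\sqrt{\gamma_k}L_k\Big].\qedhere
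\]
\end{proof}

\subsection{Estimates for the Volterra kernels}

Let $I_n$ be the $n$-fold Wiener--It\^o integral, with $I_0$ the identity. For
symmetric $f$, the variable $I_n(f)$ is $n!$ times the iterated integral of $f$
over ordered times. Integrals of different orders are orthogonal, and
$\E|I_n(f)|^2=n!\|f\|^2$; see \citet[Section~1.1]{Nualart}.

Iterating the variation-of-constants formula for \eqref{eq:ito} yields
\begin{equation}\label{eq:chaos}
\rho_{u,\sigma}(T)=\rho_u(T)+\sum_{n\geq1}\frac{\sigma^n}{n!}I_n(V_n^u).
\end{equation}
The series converges in mean square by \eqref{eq:crude}. Similarly, the matrix
$Z(t,j)=\Lambda_{u,\sigma}(T,t)\cB_j\rho_{u,\sigma}(t)$ has the expansion
\begin{equation}\label{eq:chaosZ}
Z(x)=\sum_{n\geq1}\frac{\sigma^{n-1}}{(n-1)!}I_{n-1}\big(V_n^u(x,\cdot)\big),
\qquad x=(t,j).
\end{equation}
To verify this, expand $\rho_{u,\sigma}(t)$ and $\Lambda_{u,\sigma}(T,t)$
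separately. They involve the independent increments of $W$ on $(0,t)$ and
$(t,T)$. The product of their terms of orders $l$ and $n-1-l$ is the iterated
integral over those ordered $(n-1)$-tuples of which exactly $l$ entries precede
$t$. Summation over $l$ gives the $n$th term of \eqref{eq:chaosZ}.

The next lemma removes the horizon from \eqref{eq:crude}.

\begin{lemma}\label{lem:kernel}
For every $u\in\cX$ and $E\in\mathbb H_m$, it holds that
\begin{equation}\label{eq:kernel}
\sum_{n\geq1}\frac{\nu^n}{n!}\|V_n^u\|^2\leq1,\qquad
\sum_{n\geq1}\frac{\nu^n}{n!}\|\langle E,V_n^u\rangle\|^2
\leq\frac{\spr(E)^2}{4}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\sigma=\sqrt\nu$, and let $\cL'(t)$ be the generator of
Lemma~\ref{lem:split}. By It\^o's formula, the solution of
\[
dY=-\frac\nu2\sum_jH_j^2Y\,dt-\ii\sqrt\nu\sum_jH_jY\,dW_j,\qquad Y(0)=I,
\]
is unitary, and the map $\mathcal Y(t)X=Y(t)XY(t)^\dagger$ satisfies
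\[
d\mathcal Y=\frac\nu2\sum_j\cB_j^2\mathcal Y\,dt
+\sqrt\nu\sum_j\cB_j\mathcal Y\,dW_j .
\]
Let $\varrho$ solve $\dot\varrho=\mathcal Y^{-1}\cL'\mathcal Y\varrho$ with
$\varrho(0)=\rho_0$. For each path, this is a Lindblad equation with integrable
coefficients, so $\varrho(t)\in\mathcal S_m$. The product rule shows that
$\mathcal Y\varrho$ solves \eqref{eq:ito}. By uniqueness,
$\rho_{u,\sqrt\nu}(T)\in\mathcal S_m$ almost surely.

By \eqref{eq:chaos}, the two sums in \eqref{eq:kernel} are the variances of
$\rho_{u,\sqrt\nu}(T)$ and $\langle E,\rho_{u,\sqrt\nu}(T)\rangle$. The first
variable has Frobenius norm at most one. The second lies in a fixed interval of
length $\spr(E)$.
\end{proof}

\begin{corollary}\label{cor:lipschitz}
For all $u,v\in\cX$, it holds that
\begin{equation}\label{eq:descent}
\|\zeta_u\|\leq\frac M{\sqrt\nu},\qquad
F(v)\leq F(u)+(\zeta_u,v-u)+\frac M{2\nu}\|v-u\|^2 .
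\end{equation}
\end{corollary}

\begin{proof}
Let $E=\nabla\Theta(\rho_u(T))$. The terms $n=1,2$ in \eqref{eq:kernel} give,
for all $w\in\cX$,
\[
\|V_1^w\|\leq\frac1{\sqrt\nu},\qquad
\|\langle E,V_1^w\rangle\|\leq\frac b{2\sqrt\nu},\qquad
\|\langle E,V_2^w\rangle\|\leq\frac b{\sqrt2\,\nu}.
\]
The second bound proves the first assertion. The first bound implies
$\|\rho_v(T)-\rho_u(T)\|_F\leq\|v-u\|/\sqrt\nu$. The derivative of
$w\mapsto\langle E,V_1^w\rangle$ has the kernel $\langle E,V_2^w\rangle$.
Consequently,
\[
\|\zeta_v-\zeta_u\|
\leq\|\langle E,V_1^v-V_1^u\rangle\|
+\|\nabla\Theta(\rho_v(T))-E\|_F\|V_1^v\|
\leq\frac{b+L_\Theta}{\nu}\|v-u\|.
\]
Integration along the segment from $u$ to $v$ completes the proof.
\end{proof}

\begin{rem}
An SQH step with stabilization parameter $\varepsilon$ replaces $u$ by a
minimizer $u^+$ of
$\int_0^T\ell(v)\,dt+(\zeta_u,v)+\frac\varepsilon2\|v-u\|^2$. Comparison with
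$v=u$ and \eqref{eq:descent} give
$J(u^+)-J(u)\leq-\frac12(\varepsilon-M/\nu)\|u^+-u\|^2$. Under (A2) and (S),
the sufficient-decrease theorem of \citet{ChenBorzi} therefore holds with
$C_{\mathrm{SQH}}=M/(2\nu)$ for all $T$ and $m$.
\end{rem}

\subsection{Estimates for the switching function}

Although white noise has infinite $L^2$ norm, its effect on the switching
function is small.

\begin{lemma}\label{lem:concentration}
For $u\in\cX$ and $0<\sigma\leq\sqrt\nu/2$, it holds that
\[
\Prob\big(\|\zeta_{u,\sigma}-\zeta_u\|\leq M\sigma/\nu\big)\geq\tfrac12 .
\]
\end{lemma}

\begin{proof}
Set $\theta=\sigma^2/\nu\leq1/4$ and $E=\nabla\Theta(\rho_u(T))$. Since
$\zeta_{u,\sigma}=\langle\nabla\Theta(\rho_{u,\sigma}(T)),Z\rangle$, we have
\begin{equation}\label{eq:split-zeta}
\|\zeta_{u,\sigma}-\zeta_u\|\leq\|\langle E,Z-V_1^u\rangle\|
+L_\Theta\|\rho_{u,\sigma}(T)-\rho_u(T)\|_F\,\|Z\|.
\end{equation}
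Note that $n\theta^{n-1}\leq1$ for $n\geq1$ and $n\theta^{n-1}\leq2\theta$ for
$n\geq2$. From \eqref{eq:chaos}--\eqref{eq:kernel}, we obtain
\begin{align*}
\E\|\langle E,Z-V_1^u\rangle\|^2
&=\frac1\nu\sum_{n\geq2}n\theta^{n-1}\frac{\nu^n}{n!}
\|\langle E,V_n^u\rangle\|^2\leq\frac{b^2\theta}{2\nu},\\
\E\|\rho_{u,\sigma}(T)-\rho_u(T)\|_F^2
&=\sum_{n\geq1}\theta^n\frac{\nu^n}{n!}\|V_n^u\|^2\leq\theta,\\
\E\|Z\|^2
&=\frac1\nu\sum_{n\geq1}n\theta^{n-1}\frac{\nu^n}{n!}\|V_n^u\|^2\leq\frac1\nu .
\end{align*}
By Markov's inequality, each of the three squared norms exceeds six times its
bound with probability at most $1/6$. Outside these events, the right-hand side
of \eqref{eq:split-zeta} is at most
$(\sqrt3\,b+6L_\Theta)\sqrt{\theta/\nu}\leq M\sigma/\nu$.
\end{proof}

It follows that a noisy solve at $u$ has a definite chance of returning an
approximation to the switching function of any other control. The argument is
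the Gaussian shift inequality \citep{KuelbsLi}, whose short proof is included.
The standard normal distribution function is denoted by $\Phi$.

\begin{lemma}\label{lem:shift}
For $u,v\in\cX$ and $0<\sigma\leq\sqrt\nu/2$, it holds that
\[
\Prob\big(\|\zeta_{u,\sigma}-\zeta_v\|\leq M\sigma/\nu\big)
\geq\Phi\big(-\|u-v\|/\sigma\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event in question, and set $w=(u-v)/\sigma$ and
$a=\|w\|$. By Lemma~\ref{lem:concentration}, we may assume $a>0$. The
Cameron--Martin theorem states that $W'(t)=W(t)+\int_0^tw\,ds$ is a Brownian
motion under the probability measure $\Prob'$ determined by
\[
\frac{d\Prob}{d\Prob'}=e^{a\xi-a^2/2},\qquad
\xi=\frac1a\int_0^Tw\cdot dW' .
\]
Equation \eqref{eq:ito} for $(u,W)$ coincides with that for $(v,W')$. Hence
Lemma~\ref{lem:concentration}, applied at $v$, gives
$\Prob'(\mathcal E)\geq1/2$. Under $\Prob'$, the variable $\xi$ is standard
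normal. Since the density increases with $\xi$, the event $\{\xi\leq0\}$ has
the smallest $\Prob$-measure among all events of $\Prob'$-measure at least
$1/2$. Thus $\Prob(\mathcal E)\geq\Prob(\xi\leq0)=\Phi(-a)$.
\end{proof}

\section{Randomized initialization of the SQH method}\label{sec:algorithm}

Lemma~\ref{lem:shift} suggests applying the Pontryagin update to noisy
switching functions while the noise is reduced. Each step of
Algorithm~\ref{alg} consists of one forward solve, one adjoint solve, and a
pointwise minimization. All iterates are admissible.

\begin{algorithm}[ht]
\caption{White-noise initialization}\label{alg}
\begin{algorithmic}[1]
\State Set $u^0(t)=\Pi(0)$ for all $t$.
\For{$k=0,1,2,\ldots$}
\State Set $\sigma_k=2^{-k-1}\sqrt\nu$ and draw a new, independent Brownian path.
\State Compute $\zeta_{u^k,\sigma_k}$ from \eqref{eq:ito} and \eqref{eq:noisy}.
\State Set $u^{k+1}(t)=\Pi(\zeta_{u^k,\sigma_k}(t,\cdot))$.
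\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Probability of reaching an extremal]\label{thm:main}
Assume {\rm(A1)}, {\rm(A2)}, and {\rm(S)}, and set $d=2+6A^2$. For every
extremal $u^*$ and every $k\geq1$, the iterate $u^k$ of Algorithm~\ref{alg}
satisfies
\begin{equation}\label{eq:main}
\|u^k-u^*\|\leq2^{-k}A\sqrt\nu
\quad\text{and}\quad
J(u^k)\leq J(u^*)+4^{-k}MA(1+A)
\end{equation}
with probability at least $2^{-kd}$.
\end{theorem}

\begin{proof}
Set $r_k=2^{-k}A\sqrt\nu$, so that $r_k/\sigma_k=2A$ and
$M\sigma_k/\nu=\alpha r_{k+1}$. By Corollary~\ref{cor:lipschitz},
\[
\|u^0-u^*\|=\|\Pi(0)-\Pi(\zeta_{u^*})\|\leq\|\zeta_{u^*}\|/\alpha\leq r_0 .
\]
Consider the events
\[
\mathcal E_l=\big\{\|\zeta_{u^l,\sigma_l}-\zeta_{u^*}\|\leq\alpha r_{l+1}\big\}.
\]
On $\mathcal E_l$, the Lipschitz property of $\Pi$ gives
$\|u^{l+1}-u^*\|\leq r_{l+1}$. Conditionally on the preceding paths, $u^l$ is
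deterministic. If $\|u^l-u^*\|\leq r_l$, then Lemma~\ref{lem:shift} shows that
the conditional probability of $\mathcal E_l$ is at least $\Phi(-2A)$. By
induction,
\[
\Prob(\mathcal E_0\cap\dots\cap\mathcal E_{k-1})\geq\Phi(-2A)^k .
\]
For the standard normal density $\varphi$, the Cauchy--Schwarz inequality gives
\[
\frac14\leq\int_{-\infty}^0\varphi(x-a)\,dx
\int_\R\frac{\varphi(x)^2}{\varphi(x-a)}\,dx=\Phi(-a)e^{a^2}.
\]
Hence $\Phi(-2A)\geq\frac14e^{-4A^2}\geq2^{-d}$.

It remains to estimate the cost on $\mathcal E_{k-1}$. Write
$z=\zeta_{u^{k-1},\sigma_{k-1}}$. Since $u^k=\Pi(z)$, we have
$\int_0^T(\ell(u^k)-\ell(u^*))\,dt\leq-(z,u^k-u^*)$. Together with
\eqref{eq:descent}, this yields
\[
J(u^k)-J(u^*)\leq(\zeta_{u^*}-z,u^k-u^*)+\frac{\alpha A}2\|u^k-u^*\|^2
\leq\alpha(1+A)r_k^2 .
\]
The assertion follows from $\alpha r_k^2=4^{-k}MA$.
\end{proof}

\begin{corollary}[Global optimization by restarts]\label{cor:restart}
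Assume {\rm(A1)}, {\rm(A2)}, and {\rm(S)}, and let $\epsilon,\delta\in(0,1)$.
Let $k\geq1$ be the smallest integer with $4^{-k}MA(1+A)\leq\epsilon$. Perform
\[
\big\lceil2^{kd}\ln(1/\delta)\big\rceil
\leq1+\Big(4+\frac{4MA(1+A)}\epsilon\Big)^{d/2}\ln(1/\delta)
\]
independent runs of $k$ steps of Algorithm~\ref{alg}. With probability at least
$1-\delta$, the output of lowest cost satisfies $J\leq\min J+\epsilon$. The
same then holds for all accepted SQH iterates started from this output.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to a global minimizer. The probability that $N$
runs all fail is at most $\exp(-N2^{-kd})$. Accepted SQH steps do not increase
$J$.
\end{proof}

\begin{rem}
The corollary counts solves of the continuous equations. The work per solve
still depends on $T$ and $m$. Exact solves are not required. If each noisy
switching function is computed with an $L^2$ error of at most $M\sigma_k/\nu$,
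the proof of Theorem~\ref{thm:main} applies with $M$ replaced by $2M$, also in
the definitions of $A$ and $d$.
\end{rem}

\subsection{The number of extremals}

A single random control cannot lie in many disjoint sets with a large
probability each. This turns Theorem~\ref{thm:main} into a deterministic
statement.

\begin{theorem}[Uniform bound on the extremals]\label{thm:count}
Assume {\rm(A1)}, {\rm(A2)}, and {\rm(S)}, and let $0<r\leq A\sqrt\nu$. Every
set of extremals with mutual distances at least $r$ has at most
\[
\Big(\frac{4A\sqrt\nu}{r}\Big)^{2+6A^2}
\]
elements. In particular, the set of all extremals has upper box dimension at
most $2+6A^2$ in $\cX$.
\end{theorem}

\begin{proof}
Let $k$ be the smallest integer with $2r_k<r$, where $r_k=2^{-k}A\sqrt\nu$.
Then $k\geq1$ and $2^k\leq4A\sqrt\nu/r$. The closed balls of radius $r_k$
around the given extremals are disjoint. Each contains $u^k$ with probability
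at least $2^{-kd}$, so there are at most $2^{kd}$ of them.
\end{proof}

\begin{rem}
These results use (S) only through \eqref{eq:kernel}. Without (S), those
inequalities still hold with the horizon-dependent value $\nu=\ln2/(4hT)$,
provided that $h>0$. This follows from \eqref{eq:crude}, since
$\|V_n^u\|_F\leq\|V_n^u\|_1$ and, as $V_n^u$ is traceless,
$|\langle E,V_n^u\rangle|\leq\frac12\spr(E)\|V_n^u\|_1$. The Ising chain of
\citet{ChenBorzi} falls into this case, because its jump operators are diagonal
and its control Hamiltonian is not. It satisfies (S) as soon as white amplitude
noise of any positive intensity is included.
\end{rem}

\subsection{Nonconvex control costs}

The discontinuous cost considered by \citet{ChenBorzi} violates (A1), and for
such costs an optimal control need not exist. The infimum can nevertheless be
approached by convexification.

\begin{corollary}\label{cor:nonconvex}
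Assume {\rm(A2)} and {\rm(S)}. Let $U$ be compact with $0\in U$, and let
$\ell:U\to\R$ be lower semicontinuous with $\ell(0)=0$ and
$\ell\geq\frac\alpha2|\cdot|^2$ for some $\alpha>0$. For
$\epsilon,\delta\in(0,1)$, a number of forward and adjoint solves depending
only on $\alpha\nu$, $b$, $L_\Theta$, $\epsilon$, and $\delta$ suffices to
construct admissible piecewise constant controls $v_\tau$, indexed by a grid
size $\tau$, such that
\[
\limsup_{\tau\to0}J(v_\tau)\leq\inf J+2\epsilon
\]
with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
For $v$ in the convex hull of $U$, let $\bar\ell(v)$ be the infimum of
$\sum_i\lambda_i\ell(v_i)$ over all convex combinations $v=\sum_i\lambda_iv_i$
with $v_i\in U$. By Carath\'eodory's theorem and compactness, the infimum is
attained, and $\bar\ell$ is convex and lower semicontinuous. Let $J_\epsilon$
be the objective with running cost
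$\bar\ell+\frac{\alpha\epsilon}{2b}|\cdot|^2$ on the convex hull of $U$. It
satisfies (A1) with $\alpha\epsilon/b$ in place of $\alpha$.

By (A2), the values of $\Theta$ on $\mathcal S_m$ differ by at most $b$. Every
admissible $u$ with $J(u)\leq J(0)$ thus satisfies
$\frac\alpha2\|u\|^2\leq b$, and so $J_\epsilon(u)\leq J(u)+\epsilon$.
Therefore, with probability at least $1-\delta$, Corollary~\ref{cor:restart}
provides a control $v$ with $J_\epsilon(v)\leq\inf J+2\epsilon$.

On each cell of a uniform grid of size $\tau$, write the mean of $v$ as a
convex combination attaining $\bar\ell$. Divide the cell in the proportions
$\lambda_i$, and let $v_\tau=v_i$ on the $i$th part. Jensen's inequality gives
$\int_0^T\ell(v_\tau)\,dt\leq\int_0^T\bar\ell(v)\,dt$. The controls $v_\tau$
are uniformly bounded and have the same cell means as $v$, so they converge
weakly to $v$. Hence $F(v_\tau)\to F(v)$, and the assertion follows.
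\end{proof}

\section{Sharpness of the dimension estimate}\label{sec:sharp}

The quadratic dependence of the exponent on $A$ cannot be improved, even if
only global minimizers are counted.

\begin{theorem}[A torus of optimal controls]\label{thm:sharp}
Let $\alpha>0$ be sufficiently small, and set $A=2/\alpha$ and
$n=\lfloor A^2/400\rfloor$. There is a problem on $n$ qubits with $2n$ controls,
$U=\R^{2n}$, and $\ell=\frac\alpha2|\cdot|^2$ that satisfies {\rm(A2)} and
{\rm(S)} with $M=2$ and $\nu=1$, and whose set of global minimizers contains an
$n$-dimensional torus. This torus contains at least $e^{n/8}$ controls with
mutual distances at least $n^{1/4}$.
\end{theorem}

\begin{proof}
Let $X_i,Y_i,Z_i$ be the Pauli matrices of qubit $i$. Take $T=1$, $H_0=0$, the
control Hamiltonians $X_i/2,Y_i/2$, and the jump operators $X_i/2,Y_i/2,Z_i/2$
with unit rates. Then (S) holds with $\nu=1$. Each qubit starts in the
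eigenstate $Z_i=1$. The terminal cost is $-\Tr(Q\rho)$ with
\[
Q=\frac12I+\frac12\sin\Big(\kappa\sum_{i=1}^n(e^{-1}I-Z_i)\Big),
\qquad\kappa=n^{-1/2}.
\]

We first reduce the problem to finitely many variables. The qubits evolve
independently. The Bloch vector of qubit $i$ has length $e^{-t}$ and is rotated
with angular speed $|u^{(i)}(t)|$, where $u^{(i)}$ is its pair of controls. Its
final polar angle $\vartheta_i\in[0,\pi]$ therefore satisfies
$\vartheta_i\leq\|u^{(i)}\|$. Equality holds for every constant control of
modulus $\vartheta_i$, regardless of its direction. With
$y_i=1-\cos\vartheta_i$, we have
\[
\Tr(Q\rho_u(1))=g(y):=\frac12+\frac12\operatorname{Im}\prod_{i=1}^n\chi(y_i),
\qquad
\chi(y)=e^{\ii\kappa/e}\Big(\cos\kappa-\ii\,\frac{1-y}{e}\sin\kappa\Big).
\]
Thus $\min J$ is the minimum over $[0,2]^n$ of
\[
G(y)=-g(y)+\frac\alpha2\sum_{i=1}^n\psi(y_i),
\]
where
\[
\psi(y)=\arccos^2(1-y)=2\sum_{l\geq1}\frac{(2y)^l}{l^2\binom{2l}{l}}
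=2y+\frac{y^2}3+\cdots .
\]

Next we show that all coordinates of a minimizer of $G$ are equal. Replace
$y_i$ and $y_j$ by their mean, and put $\Delta=(y_i-y_j)/2$. Since
$\psi(y)-y^2/3$ is convex, the second term of $G$ decreases by at least
$\alpha\Delta^2/3$. As a function of these two variables, $g$ has the form
$a_0+a_1(y_i+y_j)+a_2y_iy_j$. Here $|a_2|\leq1/n$, because $|\chi|\leq1$ and
$|\chi'|\leq\kappa$. Hence $g$ changes by at most $\Delta^2/n$. As $\alpha\to0$,
we have $\alpha\sqrt n\to1/10$, so $\alpha/3>1/n$ for small $\alpha$. At a
minimizer, this forces $\Delta=0$.

It remains to bound the common value from below. Uniformly for $s\in[0,1]$,
\[
\chi(\kappa s)=1+\frac1n\Big(\frac{\ii s}e-\frac{1-e^{-2}}2\Big)+O(n^{-3/2}),
\qquad\sqrt n\,\chi'\to\frac\ii e,\qquad\psi'(\kappa s)\to2 .
\]
Consequently, again uniformly,
\[
\frac d{ds}G(\kappa s,\ldots,\kappa s)\longrightarrow
\frac1{10}-\frac1{2e}\,e^{-(1-e^{-2})/2}\cos\frac se<-\frac1{100}.
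\]
For small $\alpha$, the common value is thus at least $\kappa$, and the common
angle satisfies $\vartheta^2\geq2n^{-1/2}$. All constant controls
\[
u^{(i)}=\vartheta(\cos\beta_i,\sin\beta_i),\qquad
\beta_1,\ldots,\beta_n\in[0,2\pi),
\]
are global minimizers, and they form an $n$-dimensional torus.

Finally, a Hamming ball of radius $n/4$ in $\{0,\pi\}^n$ contains at most a
fraction $e^{-n/8}$ of all points, by Hoeffding's inequality. A greedy choice
gives at least $e^{n/8}$ vectors $\beta$ that differ pairwise in at least $n/4$
entries. The squared distance between two corresponding controls is at least
$n\vartheta^2\geq2\sqrt n$.
\end{proof}

\section{Necessity of the span condition}\label{sec:converse}

In this section, the control Hamiltonians, jump operators, and decay rates are
fixed. An \emph{extension} is a problem of the form
\eqref{eq:generator}--\eqref{eq:cost} on $\mathbb C^m\otimes\mathbb C^{m'}$
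with the operators $H_j\otimes I$ and $L_k\otimes I$ and the same rates. Its
costs are $\ell=\frac\alpha2|\cdot|^2$ on $U=\R^{n_c}$ and
$\Theta(\rho)=-\Tr(Q\rho)$ with $0\preceq Q\preceq I$. The ancilla dimension
$m'$, the horizon, the piecewise constant drift $H_0(t)$, the initial state,
and $Q$ are arbitrary. We omit the factors $\otimes I$ below.

\subsection{Detection of a control}

If (S) fails, a control can be detected with a fixed probability while false
detections are arbitrarily rare. In the next lemma, the evolution may be
interrupted by instantaneous quantum channels. They will be replaced by drift
pulses afterwards. The maximally entangled probe is taken from
\citet{Gardner}. In contrast to their protocol, the reset used here keeps the
coherence between the probe and the signal direction.

\begin{lemma}\label{lem:detector}
Suppose that $H_1\notin\operatorname{span}_{\mathbb C}\{I,L_1,\ldots,L_K\}$.
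There exist $t_0,p_*,C>0$ with the following property. For every $\delta>0$,
there is an experiment of duration $t_0$ on $\mathbb C^m\otimes\mathbb C^m$,
consisting of an evolution \eqref{eq:generator}, finitely many instantaneous
channels, and a final binary measurement, whose success probability satisfies
\[
p(\mathbf e)\geq p_*,\qquad
p(u)\leq\delta+C\|u\|\quad\text{for all }u\in L^2(0,t_0;\R^{n_c}).
\]
Here $\mathbf e$ is the constant control $(1,0,\ldots,0)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be a maximally entangled unit vector, and let
$\omega=\Omega\Omega^\dagger$. The map $X\mapsto(X\otimes I)\Omega$ is
injective. Hence there is a unit vector $\phi$, orthogonal to $\Omega$ and to
all $L_k\Omega$, with $\mu=\phi^\dagger H_1\Omega>0$. Put
$D=\frac12\sum_k\gamma_kL_k^\dagger L_k$. Since $\phi\perp\Omega$, a constant
Hermitian drift $H_0$ can be chosen with
$\phi^\dagger H_0\Omega=\ii\phi^\dagger D\Omega$. For the constant control
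$v\mathbf e$, $v\in\R$, the generator is
\[
\cL_vX=G_vX+XG_v^\dagger+\sum_k\gamma_kL_kXL_k^\dagger,\qquad
G_v=-\ii(H_0+vH_1)-D,
\]
and $\phi^\dagger G_v\Omega=-\ii v\mu$. Let $P=\omega+\phi\phi^\dagger$, and
define the channel
\[
\cR X=PXP+\Tr((I-P)X)\,\omega ,
\]
which satisfies $\cR^2=\cR$ and $\cR\omega=\omega$.

The matrix $\cR\cL_v\omega$ is Hermitian, traceless, and supported on the range
of $P$. Since $\phi^\dagger L_k\Omega=0$, its $(\phi,\phi)$ entry vanishes and
its $(\phi,\Omega)$ entry equals $-\ii v\mu$. The same orthogonality gives
$\phi^\dagger\cL_v(\phi\Omega^\dagger)\phi=\ii v\mu$. Therefore,
\[
\cR\cL_v\omega=-\ii v\mu(\phi\Omega^\dagger-\Omega\phi^\dagger),\qquad
\phi^\dagger\big((\cR\cL_v)^2\omega\big)\phi=2v^2\mu^2 .
\]
The function $\bar p_v(t)=\phi^\dagger(e^{t\cR\cL_v}\omega)\phi$ thus satisfies
$\bar p_0\equiv0$ and $\bar p_1(t)=\mu^2t^2+O(t^3)$. Fix $t_0>0$ with
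$\bar p_1(t_0)>0$, and set $p_*=\bar p_1(t_0)/2$.

The experiment starts from $\omega$, applies $\cR$ at the times $lt_0/n$,
$l=1,\ldots,n$, and measures $\phi\phi^\dagger$. On the range of $\cR$, we have
$\cR e^{\tau\cL_v}=\mathrm{id}+\tau\cR\cL_v+O(\tau^2)$. Hence
$p(v\mathbf e)\to\bar p_v(t_0)$ as $n\to\infty$. For large $n$, it follows that
$p(0)\leq\delta$ and $p(\mathbf e)\geq p_*$. All propagators and channels are
trace-norm contractions, so Duhamel's formula gives, independently of $n$,
\[
|p(u)-p(0)|\leq2\sum_j\|H_j\|_\infty\int_0^{t_0}|u_j|\,dt
\leq2\sqrt{ht_0}\,\|u\|.\qedhere
\]
\end{proof}

\subsection{Construction of local minimizers}

\begin{theorem}[Unbounded number of local minimizers]\label{thm:converse}
Suppose that \eqref{eq:span-intro} fails. There is $\alpha_0>0$ such that, for
every $\alpha\in(0,\alpha_0]$, there is $r>0$ with the following property. For
every $N\geq1$, some extension with horizon proportional to $N$ has $N$ local
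minimizers with mutual distances at least $r$.
\end{theorem}

\begin{proof}
After relabelling the controls, Lemma~\ref{lem:detector} applies. Set
$a=p_*^3\leq1$ and $\alpha_0=a/(6t_0)$. Given $\alpha\leq\alpha_0$, choose
$r,\eta>0$ such that
\begin{equation}\label{eq:choices}
16C^3r\leq\alpha,\qquad16C^3(3r)^3\leq a,\qquad
\eta\leq\frac a8,\qquad3\eta<\frac{\alpha r^2}4 .
\end{equation}
Given $N$, choose $\delta>0$ with $4N\delta^3\leq\eta$, and let $T=3Nt_0$.

Run the experiment of Lemma~\ref{lem:detector} $3N$ times in succession. After
each run, store the outcome in an ancilla and reset the probe to $\omega$. For
a given control, the outcomes are independent. Group the runs into $N$ blocks
of three, and let $\mathbf 1_i$ be the indicator function of the $i$th block of
time. Let $f_0(u)$ be the probability that all three runs succeed in at least
one block. The probability that this happens in block $i$ is at most
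\[
(\delta+C\|\mathbf 1_iu\|)^3\leq4\delta^3+4C^3\|\mathbf 1_iu\|^3,
\]
and it is also at most $f_0(\mathbf 1_iu)$. The union bound therefore gives
\begin{equation}\label{eq:cubic}
f_0(u)\leq\eta+4C^3\|u\|^3,\qquad
f_0(u)\leq f_0(\mathbf 1_iu)+\eta+4C^3\|u-\mathbf 1_iu\|^3 .
\end{equation}
Moreover, $f_0(\mathbf 1_i\mathbf e)\geq a$.

We now approximate this experiment by an extension. By Stinespring's theorem,
the operations at each of the finitely many interruption times can be realized
by one unitary $e^{-\ii S}$, with $S$ Hermitian, on a larger finite-dimensional
space. The unitary at time $T$ is absorbed into $Q$. Each of the others is
replaced by adding $S/\tau$ to the drift on the following interval of length
$\tau$. On such an interval, both the modified and the original propagator
differ from conjugation by $e^{-\ii S}$ by $O(\tau+\sqrt\tau\|u\|)$ in the
induced trace norm, by Duhamel's formula. For small $\tau$, we obtain an
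extension in which $f(u)=\Tr(Q\rho_u(T))$ satisfies
\begin{equation}\label{eq:approx}
|f(u)-f_0(u)|\leq\eta\qquad\text{whenever }\|u\|^2\leq2/\alpha .
\end{equation}

Let $w^i$ minimize $J=-f+\frac\alpha2\|\cdot\|^2$ over the closed convex set
\[
\mathcal C_i=\{u\in\cX:\|u-\mathbf 1_iu\|\leq r\}.
\]
Such a minimizer exists by coercivity and weak lower semicontinuity. The
control $\mathbf 1_i\mathbf e\in\mathcal C_i$ has squared norm
$3t_0\leq a/(2\alpha)$, so
\[
J(w^i)\leq J(\mathbf 1_i\mathbf e)\leq-a+\eta+\frac a4\leq-\frac a2 .
\]
In particular, $f(w^i)\geq a/2$ and $\|w^i\|^2\leq2/\alpha$. Set
$s=\|w^i-\mathbf 1_iw^i\|\leq r$. Since $\mathbf 1_iw^i\in\mathcal C_i$, the
estimates \eqref{eq:choices}--\eqref{eq:approx} yield
\[
0\geq J(w^i)-J(\mathbf 1_iw^i)\geq\frac\alpha2s^2-4C^3s^3-3\eta
\geq\frac\alpha4s^2-3\eta .
\]
Thus $s<r$. Hence $w^i$ lies in the interior of $\mathcal C_i$ and is a local
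minimizer in $\cX$.

Finally, $a/2\leq f(w^i)\leq2\eta+4C^3\|w^i\|^3$ implies $\|w^i\|\geq3r$. It
follows that $\|\mathbf 1_iw^i\|\geq2r$, whereas $\|\mathbf 1_iw^l\|\leq r$ for
$l\neq i$. Therefore $\|w^i-w^l\|\geq r$.
\end{proof}

\begin{corollary}[Characterization]\label{cor:iff}
For given control Hamiltonians, jump operators, and positive decay rates, the
following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Every control Hamiltonian belongs to
$\operatorname{span}_{\mathbb C}\{I,L_1,\ldots,L_K\}$.
\item[\rm(ii)] For all $\alpha,r>0$, the number of local minimizers with mutual
distances at least $r$ is bounded uniformly over all extensions.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i), all extensions satisfy (S) with the same $\nu$, and $M=2$. Hence
(ii) follows from Theorem~\ref{thm:count}. If (i) fails, then (ii) fails by
Theorem~\ref{thm:converse}.
\end{proof}

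\begin{rem}
Condition (i) is strictly stronger than membership in the Lindblad span
$\operatorname{span}\{I,L_k,L_k^\dagger,L_k^\dagger L_l\}$, which rules out
Heisenberg scaling in quantum metrology \citep{DCS,Zhou}. For example, a qubit
driven by $H_1=\sigma_++\sigma_-$ and subject only to spontaneous emission
$L_1=\sigma_-$ satisfies the metrological condition but violates (i). With a
thermal excitation channel $L_2=\sigma_+$ of any positive rate, (S) holds with
$\nu=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$.
\end{rem}

\section{Conclusions}

Noise along the control Hamiltonians was shown to limit the global complexity
of Lindblad control problems. For strongly convex control costs and the
standard terminal objectives, the set of extremals has dimension
$O(1+(\alpha\nu)^{-2})$, uniformly in the horizon and the size of the system,
and this order is attained. Sampling a decreasing part of the noise gives an
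initialization of the SQH method with a uniform guarantee of global
near-optimality. Within the class of extensions by ancillas and time-dependent
drifts, the span condition characterizes the systems with uniformly bounded
numbers of separated local minimizers.

The estimates describe the worst case and become very large when $\alpha\nu$ is
small. The two lower bounds concern the number of minimizers, and they do not
assert computational hardness. It remains open whether a single global
minimizer can be approximated with a better dependence on $A$, and whether the
dimension estimate is sharp for a single control.

\end{document}
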